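# Randomized Parallel Sampling in Logarithmically Many Rounds Near Every Soft Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel sampler draws each batch of coordinates independently from the conditional marginals of a model. Random schedules are known to beat deterministic ones on particular targets. We show that a very large gain is available arbitrarily close to every *soft* target, meaning one whose single-coordinate conditional probabilities are all at least some $\delta>0$. For every $\delta$-soft law $\mu$ on $n$ coordinates there is a joint distribution $p$ with $\mathrm D(\mu\|p)\le\varepsilon^2$ whose exact conditional marginals, run on a random schedule of $O(\delta^{-10}\log n)+(\delta\varepsilon)^{-O(1)}$ rounds, produce $\mu$ up to total variation $\varepsilon$. The schedule ignores the generated values. It is set up without looking at $\mu$, and the setup succeeds for each $\mu$ with probability $1-\varepsilon$. No mixing or graphical assumption is made. Both ingredients are needed: for one soft binary target, reaching total variation $1/10$ takes $\Omega(n/\log n)$ rounds for deterministic adaptive samplers with arbitrary product kernels, and $\Omega(\sqrt n/\log n)$ rounds for randomized adaptive samplers that use the target's own marginals. The construction of $p$ is information-theoretic and is not efficient.

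**Keywords:** parallel sampling, masked diffusion models, randomized schedules, round complexity, soft covering

## 1 Introduction

A masked diffusion model fills in a sequence over several rounds. Within a round it draws coordinates independently, so some dependence is lost even when its conditional marginals are exact. For a deterministic schedule this loss cannot be repaired. The forward divergence is a sum of conditional total correlations, and changing the predictor only adds to it (Ben-Hamu et al., 2025; Wen et al., 2026).

Random schedules behave differently, because the output is a mixture over schedules. Li, Jin and Wei (2026) constructed targets on which a mixture of four schedules is exponentially accurate in three rounds, while every deterministic three-round rule has linear error. Their targets are hidden mixtures designed together with the schedules. They asked which distributions admit such schedules, and what happens when the number of rounds grows.

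A trained model is only ever close to its data. It is therefore natural to put the question as follows:

> *Which targets have an accurate model that a random schedule can sample in few rounds from the model's own exact conditionals?*

We prove that all soft targets do. A law is *$\delta$-soft* if every symbol has probability at least $\delta$ at every coordinate, given all the other coordinates.

**Theorem 1 (Main result, informal).** *Fix $\delta,\varepsilon\in(0,1/2]$. For every $\delta$-soft law $\mu$ on $n$ coordinates there are a joint distribution $p$ and a random schedule with $O_{\delta,\varepsilon}(\log n)$ rounds such that:*

1. *$p$ is an accurate model: $\mathrm D(\mu\|p)\le\varepsilon^2$.*
2. *Running the schedule with the exact conditional marginals of $p$ gives an output law $q$ with $\mathrm{TV}(\mu,q)\le\varepsilon$.*

*The schedule does not use the generated values. It depends on $\mu$ only through a layout of the coordinates, and a random layout works with probability $1-\varepsilon$.*

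Theorem 2 is the formal statement. Soft laws include Ising models with bounded degree, couplings and fields at every fixed temperature, and hidden Markov models with emission probabilities bounded below. They also include every distribution on a fixed alphabet after a constant rate of independent uniform symbol noise.

**What the theorem shows.** First, in the setting of Li, Jin and Wei, where the sampler queries the target itself, every soft law lies within total variation $\varepsilon$ of a target that randomized samplers handle in $O(\log n)$ rounds. Deterministic lower bounds in total variation, for arbitrary product kernels, survive such a perturbation. So each superlogarithmic bound of this kind, for a soft target at constant accuracy, yields a separation at a nearby target.

Second, a superlogarithmic lower bound for randomized samplers on a soft target can never hold uniformly over a constant-size neighborhood of that target.

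Third, with a suitable random schedule, good likelihood and accurate few-round sampling are compatible. By the chain rule, the excess autoregressive loss of $p$ is at most $\varepsilon^2$ nats *per sequence* in every generation order.

**The mechanism: rare components that take turns.** We add components of small total mass to the target, and arrange that they dominate the posterior along the sampler's path. One cannot afford a separate component for each history. If a correct sampler visits $h$ with probability $P(h)$, then $\mu(h)\ge P(h)$, so outweighing $\mu$ separately at each history would cost total mass at least one.

Instead, all histories of a step share one list of target samples. The sampler copies a whole batch from the first entry that agrees with its history. The random order hides the list, so the output still follows the target.

A small set of control coordinates directs this process. Deliberate factorization errors on them activate the added components and then eliminate them one by one. Their positions are random, and the output barely records them.

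**Further results.** Theorem 7 gives a single $\frac14$-soft binary target with the following round requirements at total variation $1/10$.

| Choice of batches | Kernels | Rounds |
|---|---|---|
| deterministic, adaptive | arbitrary product kernels | $\Omega(n/\log n)$ |
| randomized, adaptive | exact marginals of any law within $c/\sqrt n$ of $\mu$ | $\Omega(\sqrt n/\log n)$ |
| randomized, fixed | exact marginals of a suitable law within constant $\varepsilon$ of $\mu$ | $O_\varepsilon(\log n)$ |

The second row also shows that the number of rounds in Theorem 1 must grow polynomially in $1/\varepsilon$.

**Related work.** Chen, Cong and Li (2026), Lavenant and Zanella (2025) and Zhao and Cai (2026) bound the error of random orders through information profiles and total or dual total correlation. For soft targets the latter quantities are often linear in $n$.

Wen et al. (2026) determine the deterministic depth of several families, including $\Theta(n/\log n)$ for a binary codebook mixture under forward KL. Our hard target is a noisy mixture of the same kind. It exploits the narrow critical window of random codebooks, studied by Chen and Wang (2026).

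Wu (2026) shows that randomization reduces the depth of the balanced slice from $\Theta(\log^2n)$ to $\Theta(\log\log n)$, with extensions to related targets. That paper and Li, Jin and Wei treat structured targets without perturbation. We treat all soft targets and allow a perturbation, which Theorem 7 shows to be necessary.

Amin, Yin and Khanna (2026) observe that the best predictor need not be the best few-step sampler, and Najafgholizadeh (2026) fine-tunes predictors for the mixture over schedules. Here the predictor must be the exact conditional law of one distribution close to the data.

We borrow three tools: Poisson lists (Li and El Gamal, 2018), soft covering (Wyner, 1975; Han and Verdú, 1993) and the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012). Huang (2026) also uses a covering argument, for parallel sampling of permutations.

**Organization.** Section 2 fixes the model. Section 3 proves the upper bound, and Section 4 proves the lower bounds.

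## 2 Sampling model

The alphabet $\Sigma$ is finite and contains $0$ and $1$. Logarithms are natural unless marked. We write $\mathrm D$ for KL divergence, $\mathrm{TV}$ for total variation and $\langle y\rangle$ for a point mass. A *history* $h$ is a partial assignment, identified with the set of its completions. Thus $p(h)$ is its probability under $p$.

**Deterministic adaptive samplers.** At each history such a sampler chooses a nonempty batch of unrevealed coordinates and draws them independently from arbitrary scalar kernels. Values are never revised. A budget of $T$ rounds must be met on every run.

**Randomized samplers.** A randomized adaptive sampler draws a deterministic one at random and runs it. A randomized fixed sampler draws an ordered partition of the coordinates from a law $\pi$. We write $q_{\pi,p}$ for its output law when the kernels are the exact marginals $p(X_i\mid h)$.

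**Soft targets.** A full-support law $\mu$ is $\delta$-soft if $\mu(X_i=a\mid X_{-i})\ge\delta$ for all $i$ and $a$. This forces $\delta\le1/|\Sigma|\le 1/2$. Softness is preserved by mixtures, marginals and conditioning on a history. For any history $h$ and any set $B$ of unrevealed coordinates,

$$\delta^{|B|}\le\mu(x_B\mid h)\le(1-\delta)^{|B|}.\tag{1}$$

## 3 The logarithmic-round sampler

**Theorem 2 (Logarithmic depth near every soft target).** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $\delta,\varepsilon\in(0,1/2]$. There is a random layout $\mathcal L$, whose law depends only on $n,\delta,\varepsilon$, and for each layout a law $\pi_{\mathcal L}$ on fixed schedules with at most*

$$C\delta^{-10}\log n+(\delta\varepsilon)^{-C}$$

*rounds. For every $\delta$-soft $\mu$ on $\Sigma^n$, with probability at least $1-\varepsilon$ over $\mathcal L$, there is a full-support distribution $p$ such that*

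$$\mathrm D(\mu\|p)\le\varepsilon^2,\qquad \mathrm{TV}(\mu,q_{\pi_{\mathcal L},p})\le\varepsilon .$$

*In particular, $\mathrm{TV}(\mu,p)\le\varepsilon$ and $\mathrm{TV}(p,q_{\pi_{\mathcal L},p})\le2\varepsilon$.*

The sampler works in stages. A stage has a size parameter $N\ge\delta^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. Put $k=\lceil N^{1/100}\rceil$. The coordinates of the stage are:

- a *bulk* set $V$ of size $m\in[N/2,N]$;
- a *control* set $K$, divided into $k^6+2k^2$ *cells* of $k^{10}$ coordinates each.

The choice of $C_0$ makes $N$ large and ensures $\delta\ge1/k$ and $|K|\le N^{1/5}$.

Call a law $\nu$ on $\Sigma^{V\cup K}$ *admissible* if its marginal $\nu_V$ is $\delta$-soft and, given $X_V$, the control coordinates are independent with every symbol having probability at least $\delta$.

**Proposition 3 (One stage).** *There is a law $\pi$ on fixed schedules of $V\cup K$ with $O(\delta^{-10}\log N)$ rounds, not depending on $\nu$, such that every admissible $\nu$ has a model $p\ge(1-2/k)\nu$ with $\mathrm{TV}(\nu,q_{\pi,p})=O(1/k)$.*

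**Proof outline.** Lemma 4 shows that copying batches from fixed random lists reproduces $\nu_V$. Lemma 5 isolates the list entry to be copied. Section 3.3 builds a joint distribution that searches for this entry and copies it, and Lemma 6 verifies that its exact marginals do so. Section 3.5 finds control coordinates in an arbitrary soft target and concatenates the stages.

### 3.1 A random order hides the lists

Put

$$L=\lceil8\delta^{-1}\log(1/\delta)\rceil,\qquad \rho=\frac{\delta^8}{12L},\qquad s_0=\lceil10\rho^{-1}\log N\rceil,$$

$$b_u=\lfloor\rho\min\{s_{u-1},m-s_{u-1}\}\rfloor,\qquad s_u=s_{u-1}+b_u\quad(u\ge1).$$

Let $R$ be the first index with $m-s_R<s_0$. The quantity $\min\{s_u,m-s_u\}$ grows geometrically at rate $\Theta(\rho)$ and then shrinks at that rate. Hence $s_0+R=O(\delta^{-10}\log N)$.

Since $L\rho<1/3000$, this quantity changes by at most one percent over $L$ steps. So for $1\le u\le R$,

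$$b_u\ge9\log N,\qquad \tfrac12Lb_u\le s_{u+L}-s_u\le2Lb_u.\tag{2}$$

Indices above $R$ are used only in the analysis.

Let $F=(F_1,\dots,F_R)$ be independent *lists*. Each is a Poisson process on $[0,\infty)\times\Sigma^V$ with intensity $\mathrm{Leb}\otimes\nu_V$. For a history $h$ on $V$, let $Y_u(h)$ be the earliest entry of $F_u$ lying in $h$. Its law is $\nu_V(\cdot\mid h)$.

The *list process* draws a uniform ordering $\sigma$ of $V$. Let $S_u$ be its first $s_u$ elements. The process then proceeds as follows.

1. Draw the coordinates of $S_0$ one at a time from the conditionals of $\nu_V$.
2. In step $u=1,\dots,R$, at history $h$, copy the values on $S_u\setminus S_{u-1}$ from $Y_u(h)$.
3. Draw the remaining coordinates one at a time from the conditionals of $\nu_V$.

Let $q_F$ be the output law for fixed lists, averaged over $\sigma$.

**Lemma 4 (Hidden lists).** $\mathbb E_F\,\mathrm{TV}(q_F,\nu_V)\le N^{-2}$.

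*Proof.* Write $\nu$ for $\nu_V$ and fix $x\in\Sigma^V$. Let $A_u$ and $a_u$ be the histories obtained by restricting $x$ to $S_{u-1}$ and $S_u$. Then

$$\frac{q_F(x)}{\nu(x)}=\mathbb E_\sigma\prod_{u=1}^R\xi_u,\qquad \xi_u=\frac{\mathbf 1\{Y_u(A_u)\in a_u\}}{\nu(a_u\mid A_u)}.$$

Given $\sigma$, the $\xi_u$ are independent with mean one. To bound the second moment, take an independent ordering $\sigma'$ and mark its objects with primes. Put $d_u=|S'_u\setminus S_u|$.

*One step.* Drop the index $u$ from the histories, and put $\alpha=\nu(a\mid A)$ and $\alpha'=\nu(a'\mid A')$. Consider the earliest entry in $A\cup A'$. If it lies in both sets, it equals both $Y_u(A)$ and $Y_u(A')$. If it lies in only one, the earliest entry in the other is an independent conditional sample. Therefore

$$\Pr\{Y_u(A)\in a,\ Y_u(A')\in a'\}\le\frac{\nu(a\cap a')+\nu(a)\alpha'+\nu(a')\alpha}{\nu(A\cup A')}.$$

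Divide by $\alpha\alpha'$. Using $\nu(A)+\nu(A')=\nu(A\cup A')+\nu(A\cap A')$ gives

$$\mathbb E_F[\xi_u\xi'_u]\le1+\nu(A'\mid A)+\frac{\nu(a'\mid a)}{\alpha'}\le1+Z_u,\qquad Z_u=2\delta^{-b_u}(1-\delta)^{d_u}.$$

The last inequality uses (1), the bound $|S'_{u-1}\setminus S_{u-1}|\ge d_u-b_u$, and $1-\delta\ge\delta$.

*The two orderings are far apart.* Condition on $\sigma$ and on all sets $S'_{u'}$ with $u'\ge u+L$. Put $g=s_{u+L}-s_u$. Then $D=S'_{u+L}\setminus S'_u$ is a uniform $g$-subset of $S'_{u+L}$.

The set $E=S'_{u+L}\setminus S_u$ is fixed by the conditioning. It satisfies $|E|\ge g$ and $d_u=|E\setminus D|$. If $d_u<g/2$, then $|E|<3g/2$ and $|D\cap E|>g/2$. A union bound shows that this has conditional probability at most

$$2^g\Big(\frac{3g}{2s_{u+L}}\Big)^{g/2}\le(12L\rho)^{g/2}=\delta^{4g}\le\delta^{2Lb_u}.$$

Here we used (2) and $b_u\le\rho s_{u+L}$. If instead $d_u\ge g/2$, then $(1-\delta)^{d_u}\le e^{-\delta Lb_u/4}\le\delta^{2b_u}$. It follows that, conditionally,

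$$\big(\mathbb E Z_u^L\big)^{1/L}\le4\delta^{b_u}\le4N^{-6}.$$

*All steps.* Split the indices into residue classes modulo $L$. Within a class, integrate out the indices in increasing order. The later factors are measurable with respect to the conditioning above, so by Minkowski's inequality each index contributes at most $(1+4N^{-6})^L$ to $\mathbb E\prod(1+Z_u)^L$. Hölder's inequality across the $L$ classes gives

$$\mathbb E_F\Big(\frac{q_F(x)}{\nu(x)}\Big)^2\le\mathbb E\prod_{u=1}^R(1+Z_u)\le(1+4N^{-6})^R\le1+N^{-4}.$$

The ratio has mean one, so its variance is at most $N^{-4}$. Apply Cauchy–Schwarz and average over $x\sim\nu$. ∎

### 3.2 The first consistent entry can be isolated

Divide $[0,\infty)$ into *bins*

$$I_j=\big[(1+1/N)^j-1,\ (1+1/N)^{j+1}-1\big),\qquad j\ge0,$$

of lengths $\lambda_j=(1+1/N)^j/N$. Put $J=k^{300}$, so that $N^3\le J\le N^4$. Define the finite measures

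$$G_{u,j}=\frac1{\lambda_j}\sum_{(\tau,y)\in F_u,\ \tau\in I_j}\langle y\rangle,\qquad G_u=\sum_{j<J}G_{u,j}.$$

Each $G_{u,j}$ has expectation $\nu_V$. By Markov's inequality, every fixed history $h$ on $V$ satisfies

$$\Pr\{G_u(h)>N^5\nu(h)\}\le1/N.\tag{3}$$

**Lemma 5 (Isolation).** *Fix $u$ and a history $h$ on $V$, and let $j^*$ be the bin containing $Y_u(h)$. With probability at least $1-5/N$, we have $j^*<J$, no other entry of that bin lies in $h$, and $G_{u,j^*}(h)\ge\nu(h)$.*

*Proof.* Entries in $h$ arrive at rate $a=\nu(h)\ge N^{-N}$. The first arrival time $\tau$ has mean $1/a$, and $\lambda_{j^*}\le(1+\tau)/N$. Hence $\mathbb E[a\lambda_{j^*}]\le2/N$.

This bounds the probability of a second arrival in the same bin. By Markov's inequality it also bounds the probability that $1/\lambda_{j^*}<a$. Finally, the first $J$ bins cover $[0,2^{N^2}-1)$, and $\tau$ falls outside this interval with probability at most $1/N$. ∎

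### 3.3 The schedule and the model

**The schedule.** Designate $k^6$ cells as *trigger cells*. Draw a uniform ordering $\sigma$ of $V$. The rounds are the following.

1. The *trigger round* reveals one coordinate from each trigger cell.
2. The *working rounds* $t=1,\dots,T_0$ follow the list process.
   - Each one-at-a-time draw is a *single round*.
   - Step $u$ consists of $300$ *search rounds*, which reveal nothing in $V$, and then a *batch round*, which reveals $S_u\setminus S_{u-1}$.
   - Every working round also owns $k$ *switch cells* and $k$ *message cells*, and reveals one coordinate from each.
3. The *closing round* reveals the rest of $K$.

All positions within cells are uniform and independent. We have $T_0\le2s_0+301R=O(\delta^{-10}\log N)$. By the choice of $C_0$ this is at most $k$, so there are enough cells.

**Instructions.** The $k$ values revealed in the message cells of a round form its *message*. Fix an injective code from the digits $\{0,\dots,k-1\}$ to $\{0,1\}^k$. Write a bin index $j<J$ in base $k$ as $j_1\cdots j_{300}$, most significant digit first.

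For a working round $t$ and a string $w\in\{0,1\}^{k(t-1)}$ of earlier messages, define a finite measure $Q_{t,w}$ on $\Sigma^V\times\{0,1\}^k$.

- In a single round, $Q_{t,w}=\nu_V\otimes\langle0^k\rangle$.
- In search round $d$ of step $u$,
$$Q_{t,w}=\sum_jN^{-9j_d}\,G_{u,j}\otimes\langle\mathrm{code}(j_d)\rangle.$$
The sum is over those $j<J$ whose first $d-1$ digits are the ones recorded in $w$ for this step.
- In the batch round of step $u$, $Q_{t,w}=G_{u,j}\otimes\langle0^k\rangle$, where $j$ is the index recorded in $w$ for this step.

If the required messages are not codes of digits, put $Q_{t,w}=0$. In all cases the $V$-marginal of $Q_{t,w}$ is at most $\nu_V$ or at most $G_u$. For a history $h$ on $V$, we write $Q_{t,w}(h)$ for the mass of $\{X_V\in h\}$.

**The components.** Put $\eta=1/k$. For every coordinate $i$ in a trigger cell, draw an independent fair bit $v_i$ and set

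$$r_i=(1-\eta)\,\nu(X_i\in\cdot)+\eta\langle v_i\rangle.$$

Let $g_0$ be the point mass at the string that equals $v$ on the trigger cells and $0$ elsewhere.

For $1\le t\le T_0$, define a finite measure $g_t$ on $\Sigma^{V\cup K}$ as follows.

- The trigger coordinates are independent with laws $r_i$, and independent of everything else.
- Every other cell is filled with one repeated bit.
- The $k$ switch cells of round $t$ share a single fair bit.
- The bits of the non-trigger cells not owned by round $t$ are independent and fair. Those in the message cells of earlier rounds form a string $w$.
- Given $w$, the pair consisting of $X_V$ and the message bits of round $t$ has measure $Q_{t,w}$.

With $\Gamma=N^{10k}$, the model is

$$p\ \propto\ (1-\eta)\nu+\eta g_0+\sum_{t=1}^{T_0}\Gamma^{-t}g_t.\tag{4}$$

It depends on the lists $F$ and the bits $v$, which will be fixed at the end. The marginal of $p$ at a trigger coordinate $i$ is exactly $r_i$. This is true of the first two terms together, and of each $g_t$ up to its total mass.

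### 3.4 The components take turns

We compare the sampler with an *ideal run* on the same schedule. In the ideal run:

- the trigger values are drawn independently from the $r_i$;
- the bulk follows the list process;
- the switch values are independent fair bits;
- the message of search round $d$ is $\mathrm{code}(j^*_d)$, with $j^*$ as in Lemma 5, and is $0^k$ if $j^*\ge J$;
- all other messages are $0^k$;
- the closing round draws each remaining $X_i$ independently from $\nu(X_i\mid X_V)$.

Given $F$, $v$ and the schedule, every round of the ideal run uses a product kernel.

Let $H$ be the history of the ideal run before working round $t$. Let $h$ be its bulk part, $z$ its trigger part and $w$ its messages. Put $r(z)=\prod_ir_i(z_i)$. Call $H$ *regular* if the following hold.

1. The values $z$ differ from $v$ somewhere, and $\nu(z\mid h)\le e^{-k^4/8}r(z)$.
2. In no earlier working round were all $k$ switch values equal.
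3. $G_u(h)\le N^5\nu(h)$ for every step $u$ whose batch round is $t$ or later.
4. If round $t$ belongs to step $u$, the conclusion of Lemma 5 holds for $F_u$ and $h$.

The history before the closing round is regular if conditions 1 and 2 hold.

**Lemma 6 (Exact marginals follow the ideal run).** *With probability $1-O(1/k)$ over $F$, $v$ and the ideal run, all these histories are regular. At a regular history, the marginal under $p$ of each coordinate of the next batch is within total variation $3N^{-4}$ of its ideal kernel.*

*Proof.* *Regularity.* The values $z$ all agree with $v$ with probability at most $(1-\delta/2)^{k^6}$.

For the second part of condition 1, note that $h$ is independent of $v$, $z$ and the revealed trigger positions. Fix $h$ and these positions. Let $r_i^0$ and $r_i^1$ be the two possible values of $r_i$. They are at total variation $\eta$, so

$$\sum_a\sqrt{r^0_i(a)r^1_i(a)}\le\sqrt{1-\eta^2}\le1-\eta^2/2.$$

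Hence $\sum_a\big(\mathbb E_v\sqrt{r_i(a)}\big)^2\le1-\eta^2/4$. By Cauchy–Schwarz,

$$\mathbb E\sqrt{\frac{\nu(z\mid h)}{r(z)}}=\sum_z\sqrt{\nu(z\mid h)}\prod_i\mathbb E_v\sqrt{r_i(z_i)}\le(1-\eta^2/4)^{k^6/2}\le e^{-k^4/8}.$$

By Markov's inequality, the bound in condition 1 fails with probability at most $e^{-k^4/16}$.

A given round has all switch values equal with probability $2^{1-k}$. For conditions 3 and 4, the history $h$ is independent of every list not yet used in a batch round. So (3) and Lemma 5 apply. A union bound over at most $k+1$ rounds and $k$ steps proves the first claim.

*The current instruction.* Let $H$ be regular. We claim that

$$Q_{t,w}(h)\ge N^{-9k}\nu(h),\tag{5}$$

and that the relevant marginals of $Q_{t,w}(\cdot\mid h)$ are within $N^{-4}$ of the ideal kernels.

For a single round this is immediate. For a batch round, condition 4 gives (5) and makes the conditional law on $V$ the point mass at $Y_u(h)$.

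In search round $d$, the bins in the sum with $j_d<j^*_d$ precede $j^*$, so they give no mass to $h$. Those with $j_d=j^*_d$ give mass at least $N^{-9j^*_d}\nu(h)$. By condition 3, those with $j_d>j^*_d$ give at most $N^{-9j^*_d-4}\nu(h)$. This proves the claim.

*The current component dominates.* By conditions 1 and 2, $g_0(H)=0$ and $g_{t'}(H)=0$ for $1\le t'<t$. Put $\kappa=r(z)\,2^{-2k(t-1)}$. Then

$$g_t(H)=\kappa\,Q_{t,w}(h)\ge\kappa N^{-9k}\nu(h).$$

For $t'>t$, the value $g_{t'}(H)$ is $\kappa$ times an average of $Q_{t',w'}(h)$ over extensions $w'$ of $w$. Condition 3 bounds it by $\kappa N^5\nu(h)$. Therefore

$$\frac{\sum_{t'>t}\Gamma^{-t'}g_{t'}(H)}{\Gamma^{-t}g_t(H)}\le\frac{2N^{9k+5}}{\Gamma}\le N^{-4}.$$

Also $\nu(H)\le\nu(h)\nu(z\mid h)$. Since $t\le k$, condition 1 gives

$$\frac{\nu(H)}{\Gamma^{-t}g_t(H)}\le e^{-k^4/8}\,N^{10k^2+9k}\,4^{k^2}\le N^{-4}.$$

So $p(\cdot\mid H)$ is within $2N^{-4}$ of $g_t(\cdot\mid H)$. Under the latter, the switch coordinates of round $t$ have fair marginals. Its message and bulk coordinates have the marginals of $Q_{t,w}(\cdot\mid h)$. This proves the second claim for working rounds.

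Before the closing round, every added component gives mass zero to a regular history. Then $p(\cdot\mid H)=\nu(\cdot\mid H)$, and admissibility shows that its marginals are the ideal kernels. ∎

*Proof of Proposition 3.* The trigger round of the sampler agrees exactly with that of the ideal run. Couple the later rounds coordinate by coordinate. There are at most $2N$ coordinates. By Lemma 6, the expectation over $F,v$ of the total variation between the two outputs is $O(1/k)$.

Next we compare the ideal output with $\nu$. Its bulk has law $q_F$, which Lemma 4 controls. Condition on $F$, $v$, $\sigma$, $X_V$ and the switch values. These determine the messages, and the cells are then independent.

Put $\theta_i=\nu(X_i\in\cdot\mid X_V)$. A used cell has law $\bigotimes_i\theta_i$, except that one uniformly chosen coordinate $i$ is drawn from another law $\psi_i$. This law is $r_i$ in a trigger cell and a point mass otherwise. The density of the cell relative to $\bigotimes_i\theta_i$ is

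$$k^{-10}\sum_i\frac{\psi_i(x_i)}{\theta_i(x_i)}.$$

Under $\bigotimes_i\theta_i$, the summands are independent with mean one and second moment at most $1/\delta\le k$. So the density has variance at most $k^{-9}$.

There are at most $2k^6$ cells, and unused cells are exact. The $\chi^2$-divergence of the whole control set from $\nu(\cdot\mid X_V)$ is therefore at most $(1+k^{-9})^{2k^6}-1=O(k^{-3})$. Altogether,

$$\mathbb E_{F,v}\,\mathrm{TV}(\nu,q_{\pi,p})=O(1/k).$$

By (3) with the empty history, all the $G_u$ have total mass at most $N^5$, except with probability $k/N$. Fix $F$ and $v$ for which this holds and the error is $O(1/k)$. The right side of (4) then has mass at most $1+2N^5/\Gamma\le1+\eta$. Hence $p\ge(1-2\eta)\nu$. ∎

### 3.5 Every soft target nearly has control coordinates

*Proof of Theorem 2.* Let $N_*=(\delta\varepsilon)^{-C_1}$ for a sufficiently large absolute constant $C_1\ge C_0$.

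*The layout.* Suppose $N$ coordinates are still unassigned. If $N\le N_*$, they form the final set, which is revealed one coordinate per round.

Otherwise, order them uniformly at random. Put $M=\lfloor\sqrt N/2\rfloor$ and choose $j$ uniformly from $\{N-2M,\dots,N-M-1\}$. The first $j$ coordinates form the bulk $V$ of a stage with parameter $N$. The next $c=(k^6+2k^2)k^{10}$ coordinates form its control set $K$. Note that $c\le N^{1/5}\le M$. At most $\sqrt N$ coordinates remain, and we repeat on them.

The stage parameters exceed $N_*$ and satisfy $N_{i+1}\le\sqrt{N_i}$. Hence

$$\sum_i\log N_i\le2\log n,\qquad\sum_iN_i^{-1/100}\le2N_*^{-1/100}.\tag{6}$$

The law $\pi_{\mathcal L}$ runs the schedules of Proposition 3 in turn, with independent randomness, and then reveals the final set. By (6) it has the stated number of rounds.

*Making the stages admissible.* Factor $\mu$ along $V_1,K_1,V_2,K_2,\dots$ and the final set. Define $\mu'$ by replacing the conditional law of each $X_{K_i}$ by the product of its conditional marginals. Given any values of the earlier stages, the law of stage $i$ under $\mu'$ is admissible.

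By the chain rule, $\mathrm D(\mu\|\mu')$ is the sum over stages of the conditional total correlations

$$\sum_{l\in K_i}H(X_l\mid X_{V_i},\text{past})-H(X_{K_i}\mid X_{V_i},\text{past}).$$

Here entropies are under $\mu$, and "past" denotes the coordinates of earlier stages.

Fix the earlier part of the layout. Let $f(l)$ be the entropy of coordinate $l+1$ of the random ordering, given the first $l$ and the past, averaged over the ordering. The function $f$ is nonincreasing and takes values in $[0,\log|\Sigma|]$. For a given $j$, the expected total correlation is

$$\sum_{l=0}^{c-1}\big(f(j)-f(j+l)\big)\le c\,\big(f(j)-f(j+c)\big).$$

Averaging over $j$ telescopes, and gives at most

$$\frac{c^2\log|\Sigma|}{M}\le3N^{-1/10}\log(1/\delta)\le N^{-1/100}.$$

By (6) and the choice of $C_1$, we get $\mathbb E_{\mathcal L}\mathrm D(\mu\|\mu')\le\varepsilon^3/2$. So with probability at least $1-\varepsilon$,

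$$\mathrm D(\mu\|\mu')\le\varepsilon^2/2,\qquad\mathrm{TV}(\mu,\mu')\le\varepsilon/2,$$

where the second bound is Pinsker's inequality.

*The model.* For each stage and each value of its past, apply Proposition 3 to the conditional law under $\mu'$. Let $p$ be the product of the resulting conditional models and the conditional law of the final set under $\mu$.

Later factors sum to one. So during each stage, the exact marginals of $p$ are those of that stage's model. The stage errors add, and (6) gives

$$\mathrm{TV}(\mu',q_{\pi_{\mathcal L},p})=O(N_*^{-1/100})\le\varepsilon/2.$$

Finally, with $k_i=\lceil N_i^{1/100}\rceil$, we have $p\ge\mu'\prod_i(1-2/k_i)\ge e^{-\varepsilon^2/2}\mu'$. Hence $p$ has full support and $\mathrm D(\mu\|p)\le\varepsilon^2$. The last assertions of the theorem follow from Pinsker's inequality and the triangle inequality. ∎

## 4 Randomization and perturbation are both necessary

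**The construction.** In this section $\Sigma=\{0,1\}$, $U$ is the uniform law and $J=\lfloor n/10\rfloor$. For each *level* $j\in\{1,\dots,J\}$, draw $2^j$ independent uniform words in $\{0,1\}^n$.

The *planted experiment* chooses a uniform level, then a uniform word $y$ of that level, and flips each bit independently with probability $1/4$. Call the result $X$ and its law $\mu_1$. The target is $\mu=(U+\mu_1)/2$, which is $\frac14$-soft.

**Theorem 7 (Lower bounds).** *There is an absolute constant $c>0$ such that, for all large $n$, some choice of the words has both of the following properties.*

1. *Every deterministic adaptive sampler with at most $cn/\log n$ rounds and arbitrary product kernels has $\mathrm{TV}(\mu,q)>1/10$.*
2. *If $\mathrm{TV}(\mu,p)\le c/\sqrt n$, every randomized adaptive sampler with at most $c\sqrt n/\log n$ rounds that uses the exact marginals of $p$ has $\mathrm{TV}(\mu,q)\ge2/5$.*

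For a word $y$ of level $j$ and a history $h=(S,x_S)$, define the score

$$\ell_y(h)=2^{-j}\prod_{i\in S}\big(\tfrac12+\mathbf 1\{x_i=y_i\}\big),\qquad\text{so that}\qquad\frac{\mu_1(h)}{U(h)}=\frac1J\sum_y\ell_y(h).$$

A *path* is a strictly increasing sequence of histories starting from the empty one. A word is *light* on a path if its score is at most $n^{-10}$ throughout. It *jumps* in a round if it was light until then and its new score is at least $n^{10}$.

A deterministic batch rule assigns a path to every complete string. Its *nodes* are the histories at which it chooses a batch.

**Lemma 8 (Scores jump).** *For all large $n$, the words can be chosen so that the following hold.*

*(a) For every path ending at $h$ and every unrevealed coordinate $i$,*

$$\Big|\frac1J\sum_{y\ \mathrm{light}}\ell_y(h)(2y_i-1)\Big|\le n^{-2}.$$

*(b) Take any deterministic batch rule with at most $T\le n$ rounds. At each node with batch $B$, choose a halfspace of $\{0,1\}^B$, possibly empty or full. Call a round flagged if its values lie in the chosen halfspace. In the planted experiment, the chosen word jumps in an unflagged round with probability at least*

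$$1-U(\text{some round is flagged})-O(T\log n/n).$$

*Proof.* Fix a path ending at $h$, a batch $B$ and a halfspace. Let $\phi_y$ be the probability that noisy values of $y$ on $B$ avoid the halfspace and raise the score of $y$ to at least $n^{10}$. Put

$$\Phi=\frac1J\sum_{y\ \mathrm{light}}\ell_y(h)\phi_y.$$

Both $\Phi$ and the sum in (a) have independent terms, one per word, bounded in absolute value by $n^{-10}$. Their second moments sum to at most $n^{-10}$, because $\mathbb E\ell_y(h)=2^{-j}$. The sum in (a) has mean zero.

By Bernstein's inequality, each sum is within $n^{-2}$ of its mean except with probability $2e^{-n^6/3}$. There are at most $(2n+2)^n$ pairs of a path and a batch, and $2^{O(n^2)}$ halfspaces. So we can fix words for which all these bounds hold. This proves (a).

The probability in (b) equals $\sum U(h)\Phi$, summed over the nodes of the rule, and $\sum U(h)\le T$. Replacing each $\Phi$ by its expectation changes the sum by at most $Tn^{-2}$. The new sum is the probability of the same event when the rule and halfspaces are kept, but $y$ is a fresh uniform word with a uniform level $j$.

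In this experiment $X$ is uniform, so some round is flagged with the probability given in (b). After $t$ rounds the score is $2^{\Lambda_t-j}$, where $\Lambda_0=0$ and the sequence $(\Lambda_t)$ is independent of $j$. Hence the probability that $|\Lambda_t-j|\le10\log_2n$ for some $t$ is $O(T\log n/n)$.

The final value of $\Lambda_t$ is a sum of $n$ independent bounded terms with mean $\frac34\log_2\frac32-\frac14>0.18$. It exceeds $0.15n$ except with probability $e^{-\Omega(n)}$. Outside these two exceptional events, the score starts below $n^{-10}$, ends above $n^{10}$ and is never in between. So the word jumps. ∎

*Proof of Theorem 7.* *Part 1.* At a node with $\mu(h)>n^2U(h)$, flag all outcomes. At any other node, flag the values to which the product kernel gives probability more than $n^22^{-|B|}$. These values form a halfspace of uniform measure at most $n^{-2}$.

Under $U$, the ratio $\mu(h_t)/U(h_t)$ is a nonnegative martingale. Doob's inequality gives $U(\text{some round is flagged})\le(T+1)n^{-2}$.

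By Lemma 8(b), if $c$ is small, then with $\mu$-probability at least $0.45$ some word jumps in an unflagged round. Let that round lead from $h$ to $h'$. Then

$$q(h')\le n^2\frac{U(h')}{U(h)}\,q(h),\qquad\mu(h)\le n^2U(h),\qquad\mu(h')\ge n^9U(h').$$

Thus $q(h')/\mu(h')\le n^{-5}q(h)/\mu(h)$. At least one of these two ratios differs from $1$ by at least $1/2$.

Under $\mu$, the ratio $q(h_t)/\mu(h_t)$ is a martingale. By Doob's inequality, such a deviation has probability at most $4\,\mathrm{TV}(\mu,q)$. Hence $\mathrm{TV}(\mu,q)\ge0.45/4>1/10$.

*Part 2.* Fix the sampler's scheduling randomness and follow its rule along $X\sim U$. Put

$$D_t=\frac1{U(h_t)}\sum_{x\in h_t}|p(x)-\mu(x)|,\qquad M_t=\frac1J\sum_y\ell_y(h_t).$$

The second sum is restricted to the words that are no longer light and did not jump, including those that were not light initially.

The process $D_t$ is a nonnegative martingale of mean $2\,\mathrm{TV}(p,\mu)$. Each score is a martingale and the set of summed words only grows, so $M_t$ is a nonnegative submartingale. Its final mean is the planted probability that the chosen word stops being light without jumping. By Lemma 8(b) with empty halfspaces, this is $O(T\log n/n)$.

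A jump of any word forces $\mu_1(h_t)/U(h_t)\ge n^9$. So a jump has $U$-probability at most $n^{-9}$.

Put $\theta=1/(100\sqrt n)$. Call a node *safe* if no word has jumped and $D_t+M_t\le\theta$. For small $c$, Doob's inequality shows that an unsafe node is reached with $U$-probability at most $0.01$. At a safe node $p(h)\ge(\frac12-\theta)U(h)$, and Lemma 8(a) gives

$$|2p(X_i=1\mid h)-1|\le\frac{\theta+n^{-2}}{1/2-\theta}\le3\theta.$$

Let $\tilde q$ be the output law when the sampler switches to fair bits at its first unsafe node. The chain rule gives $\mathrm D(\tilde q\|U)\le9n\theta^2$, so $\mathrm{TV}(\tilde q,U)\le0.03$. The switch therefore occurs with probability at most $0.04$, and $\mathrm{TV}(q,U)\le0.07$. By convexity this bound survives averaging over the scheduling randomness.

Finally, $\mu_1$ puts mass $1-o(1)$ within Hamming distance $0.26n$ of the words. That set has uniform measure at most $2^{J+1}2^{0.83n-n}=o(1)$. Hence $\mathrm{TV}(\mu,U)\ge\frac12-o(1)$, and the claim follows. ∎

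Applying Theorem 2 to this target with $\varepsilon=1/100$ illustrates the first consequence in the introduction. It gives a law $p$ that a randomized fixed sampler reproduces to total variation $0.02$ in $O(\log n)$ rounds, using the marginals of $p$ itself. Every deterministic sampler with at most $cn/\log n$ rounds stays at distance at least $0.09$ from $p$.

Taking $\varepsilon=c/\sqrt n$ in part 2 shows that the round bound of Theorem 2 must be $\Omega\big(1/(\varepsilon\log(1/\varepsilon))\big)$ in the worst case.

## 5 Discussion

For a deterministic schedule, the dependence in the data sets a price that no predictor can avoid. For a random schedule and a soft target, the price depends on which of many nearly identical models is queried. Some accurate model always needs only logarithmically many rounds, although the target's own conditionals may need polynomially many.

The theorem is an existence result. The model stores exponentially long lists, the constants are very large, and output accuracy is measured in total variation. We do not claim that likelihood training finds such a model.

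Several questions remain. Our schedule is a uniformly random order on all but $\sqrt n$ coordinates, but it treats the control coordinates specially. Can the plain random order do as well? Can the model be made efficient when the target has efficient conditionals? What is true for targets with hard constraints? Is the $\log n$ term necessary?
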